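# Counting and Listing the Gain-Optimal Association Rules for Anchored Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

An association rule over two numeric attributes is described by a region in a grid of $n$ pixels, and its gain depends on a confidence threshold $\theta$. For one value of $\theta$, Sprague found an anchored convex region of maximum gain in $O(n)$ time. We ask how many different rules become optimal as $\theta$ runs from 0 to 1, that is, how many linear pieces the maximum gain has. For anchored convex regions on a square grid the worst case is $\Theta(n\log n)$, and it is reached by databases of polynomial size. Given the pixel counts of a database of $M$ records, we list all these rules in $O(n\log^2 n+n\log M)$ arithmetic operations. The anchor is essential. For convex regions on a square grid, with no limit on the number of records, the worst case is $n^{\Theta(\log n)}$.

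## 1 Introduction

An association rule states that records satisfying one condition tend to satisfy another. In the setting of Fukuda et al. [7], Yoda et al. [20] and Sprague [17], the first condition concerns two numeric attributes. Their values are bucketed into a grid of $n=n_xn_y$ pixels, and the condition is membership in a *region*, or set of pixels.

Pixel $p$ holds $u(p)$ records, of which $v(p)$ satisfy the second condition. Thus $u$ and $v$ are integers with $0\le v\le u$. We extend both to regions by summation, and write $M\ge 2$ for the total number of records. The rule given by region $R$ has *support* $v(R)$, *confidence* $v(R)/u(R)$, and
$$\text{gain}(R)=v(R)-\theta u(R).$$

A region is *$x$-admissible* if it is connected through shared pixel edges and meets each column in an interval. It is *convex* if it also meets each row in an interval. Sprague introduced two subclasses that rest on the bottom of the grid. Let $\text{col}(x,y)$ be the lowest $y$ pixels of column $x$, and consider the region $\bigcup_x\text{col}(x,h_x)$, where $0\le h_x\le n_y$. It is *anchored triangular* if the heights $h_x$ are nonincreasing. It is *anchored convex* if they are first nondecreasing and then nonincreasing. We include the empty region in every class.

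For either anchored class, gain can be maximized in $O(n)$ time once $\theta$ is fixed [17]. But $\theta$ expresses a tradeoff between support and confidence, and a user may wish to see the alternatives before choosing it. How many alternatives are there, and what does it cost to find them all?

For a given class, let $G(\theta)$ be the maximum gain. This function is convex and piecewise linear. Each of its linear pieces on $[0,1]$ determines a pair $(u(R),v(R))$. Adapting a term from [1, 7], we call this pair a *focused rule*. Regions with the same pair are counted once.

Focused rules are used to approximate the rules of optimal support or confidence [7, 20], and to find splits of minimum entropy for decision trees [8]. In those papers they are found one at a time, each by a fresh maximization of gain. Later work on rectilinear convex shapes [12, 15] treats a single weighting.

If a class is closed under union and intersection, its optimal regions can be chosen nested, as in parametric minimum cut [11]. So anchored triangular regions have at most $n+1$ focused rules. Finding them amounts to isotonic regression on a grid, which takes near-linear time for integer data of polynomial size [18].

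Anchored convex regions are not closed under union. On a single row they are intervals, and the count is still linear [2]. In general one may fix the column of the peak and apply the triangular case on each side. On a square grid this gives $O(n^{1.5})$ rules, and the same running time up to logarithmic factors. We know of no better earlier bound, and of no earlier superlinear lower bound.

Our results are the following. Time is measured with unit cost for arithmetic on integers of $O(\log(nM))$ bits.

1. Anchored convex regions have $O(n\log n)$ focused rules on any grid.
2. Given $u$ and $v$, all of them can be listed in $O(n\log^2 n+n\log M)$ time. A region for any listed rule can then be produced in $O(n_x+n_y)$ time.
3. On square grids, there are databases of $n^{O(1)}$ records for which anchored convex regions have $\Omega(n\log n)$ focused rules.
4. On square grids, with $M$ unrestricted, the largest number of focused rules for convex regions is $n^{\Theta(\log n)}$. The same holds for $x$-admissible regions.

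They are proved in Sections 2 to 5, in this order. The first three are the main contribution. The fourth transfers known bounds for parametric shortest paths [4, 10, 13, 14], and shows how much the anchor matters.

## 2 Counting Focused Rules for Anchored Regions

In this section we follow Sprague's dynamic program as $\theta$ increases. Each of its decisions changes only once, and each change affects an interval of possible peak columns. All gains below are functions of $\theta\in[0,1]$.

Let $A(x,y)$ be the maximum gain of a region in columns $1,\dots,x$ with heights $h_1\le\dots\le h_x\le y$. Then $A(x,0)=A(0,y)=0$. For $x,y\ge1$, either $h_x<y$ or $h_x=y$, so
$$A(x,y)=\max\{A(x,y-1),\ A(x-1,y)+\text{gain}(\text{col}(x,y))\}.\tag{1}$$
Let $\delta(x,y)$ be the second term of (1) minus the first. Put $\delta(x,0)=\delta(0,y)=0$.

**Proposition 2.1** *Each pixel $p$ has a* turning point *$\tau_p\in[0,1]$ such that $\delta(p)$ is positive for $\theta<\tau_p$, zero at $\tau_p$, and nonpositive for $\theta>\tau_p$. It is a fraction with denominator at most $M$.*

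**Proof.** From (1) and the boundary values,
$$A(x-1,y)-A(x-1,y-1)=\max(\delta(x-1,y),0),$$
$$A(x-1,y-1)+\text{gain}(\text{col}(x,y-1))-A(x,y-1)=\min(\delta(x,y-1),0).$$
Adding these equations and the gain of pixel $(x,y)$ gives
$$\delta(x,y)=v(x,y)-\theta u(x,y)+\max(\delta(x-1,y),0)+\min(\delta(x,y-1),0).$$
Since $0\le v\le u$, induction shows that $\delta(p)$ is continuous and nonincreasing, nonnegative at $\theta=0$, and nonpositive at $\theta=1$. Let $\tau_p$ be its least zero.

If $\tau_p>0$, then just to the left of $\tau_p$ we have $\delta(p)=\text{gain}(R)-\text{gain}(R')$ for two fixed regions. This linear function is not constant and vanishes at $\tau_p$. Hence $\tau_p=(v(R)-v(R'))/(u(R)-u(R'))$. $\square$

Similar single-change properties are known for planar path problems with a moving source [16] or a varying flow value [6]. Here the property comes from $u\ge0$.

Write $z^+=\max(z,0)$. A *hinge* is a function $c(\theta-\tau)^+$ with $c\ge0$.

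**Proposition 2.2** *Each pixel $p$ has a number $c_p\ge0$ and a possibly empty interval $I_p\subseteq\{1,\dots,n_x\}$ such that, for all $x$,*
$$A(x,n_y)=\sum_{i\le x}\text{gain}(\text{col}(i,n_y))+\sum_{p:\ x\in I_p}c_p(\theta-\tau_p)^+.$$

**Proof.** Call the pairs $(x,y)$ with $0\le x\le n_x$ and $0\le y\le n_y$ *nodes*. Give every node except the origin one arrow. A left arrow goes to $(x-1,y)$ and has weight $\text{gain}(\text{col}(x,y))$. A down arrow goes to $(x,y-1)$ and has weight 0. Nodes with $y=0$ always point left, and nodes with $x=0$ always point down.

The *value* of a node is the total weight of its path to the origin. It is the gain of the region below that path, and so is linear in $\theta$.

Each arrow lowers $x+y$ by one, and two paths that meet stay together. Hence two paths keep their weak left-to-right order on successive diagonals $x+y=\text{constant}$.

Begin with the arrows of all pixels pointing left. Turn them down one at a time in order of $\tau_p$, breaking ties arbitrarily. Suppose that $\theta$ is at least the turning point of every arrow already turned, and at most that of every arrow still to be turned. By Proposition 2.1, each arrow then selects a maximal term of (1). So each node $(x,y)$ has value $A(x,y)$ at this $\theta$.

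Consider the turn at $p$. Let $R$ and $R'$ be the regions below the old and new paths from $p$. The old path starts left and the new one starts down, so preservation of order gives $R'\subseteq R$. The value of $p$ therefore changes by a linear function of slope $c_p=u(R\setminus R')\ge0$. The old and new values both equal $A(p)$ at $\tau_p$, so the change is $c_p(\theta-\tau_p)$. The same change occurs at every node whose path passes through $p$, and at no other node.

Let $I_p$ be the set of $x$ such that the path from $(x,n_y)$ passes through $p$ at this moment. If $x<x'$, the path from $(x',n_y)$ reaches the diagonal of $(x,n_y)$ weakly to the right of that node. Thus the paths from the top row are ordered by $x$. A path lying between two paths through $p$ also passes through $p$, so $I_p$ is an interval.

Initially, the value of $(x,n_y)$ is the gain of the first $x$ full columns. Adding the changes with $\tau_p\le\theta$ gives the formula. $\square$

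**Proposition 2.3** *For $n_x\ge2$, anchored convex regions have at most $n_x+4n\lceil\log_2n_x\rceil$ focused rules.*

**Proof.** Let $B(x)$ be the maximum gain of a region with nonincreasing heights in columns $x+1,\dots,n_x$. Then
$$G=\max_{1\le x\le n_x}\bigl(A(x,n_y)+B(x)\bigr).$$
Apply Proposition 2.2 to the grid and to its mirror image. We obtain at most $2n$ hinges, each with an interval of values of $x$. The sum $A(x,n_y)+B(x)$ equals the gain of the whole grid plus the hinges whose intervals contain $x$.

Build a balanced binary tree with leaves $1,\dots,n_x$. Every interval is the disjoint union of the leaf sets of at most $2\lceil\log_2n_x\rceil$ vertices. Store a copy of its hinge at each of these vertices. For a leaf $z$, let $H_z$ be the sum of the hinges stored there. For a vertex $z$ with children $z'$ and $z''$, let
$$H_z=\max(H_{z'},H_{z''})+(\text{sum of the hinges stored at }z).\tag{2}$$
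Then $G$ is the gain of the whole grid plus $H_{\text{root}}$.

Every $H_z$ is convex. A convex piecewise linear function is the maximum of the lines that carry its pieces. So the maximum of two such functions has no more pieces than the two have together. Adding a hinge creates at most one more piece. Hence the number of pieces of $G$ is at most the number of leaves plus the number of stored hinges. $\square$

Counting pieces by the size of a formula in sums and maxima is a device used by Eppstein [5] for parametric closure problems.

## 3 Maximizing Gain for All Thresholds

In this section we turn the preceding proof into an algorithm. Statements 1 and 2 are carried out for both the grid and its mirror image.

**Algorithm to list the focused rules.**

1. Compute $\tau_p$ for every pixel $p$.
2. Turn the arrows in order of $\tau_p$, recording $c_p$ and $I_p$.
3. Store the hinges in the binary tree, in order of $\tau_p$.
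4. Compute every $H_z$ by (2), from the leaves upward.
5. Add the gain of the whole grid to $H_{\text{root}}$, and output the pieces.

For Statement 1 we bisect for all pixels together, in the spirit of the partitioning method of [18]. A *subproblem* consists of an interval $[a,b]$ and a list of pixels, ordered by $x+y$, whose turning points are known to lie in $[a,b]$. For each listed pixel, both terms of (1) are stored in the form $f+A(q)$. Here $f$ is linear, $q$ is an earlier pixel of the list or the origin, and the expression is valid throughout $[a,b]$. The first subproblem has interval $[0,1]$ and lists every pixel.

Let $c$ be the midpoint of $[a,b]$. One pass through the list evaluates all stored terms at $\theta=c$. Pixel $p$ is sent to $[a,c]$ if $\delta(p)\le0$ there, and to $[c,b]$ otherwise.

On the half to which $p$ is not sent, one known term of (1) is maximal throughout. For that half, we replace every reference to $A(p)$ by this term. If the replacements are made in list order, the term has already been rewritten when it is needed. Thus a subproblem is split in time proportional to the length of its list. Empty subproblems are discarded.

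**Proposition 3.1** *Given $u$ and $v$, the focused rules for anchored convex regions can be listed in order of $\theta$ in $O(n\log^2n+n\log M)$ time. Afterward, the column heights of a region for any listed rule can be found in $O(n_x+n_y)$ time.*

**Proof.** Each round of bisection takes $O(n)$ time, because the lists are disjoint. After $\lfloor2\log_2M\rfloor+1$ rounds, every interval is shorter than $M^{-2}$. It then contains only one fraction with denominator at most $M$, and continued fractions recover this fraction in $O(\log M)$ steps. So Statement 1 takes $O(n\log M)$ time.

In Statement 2 the arrows form a tree, and a turn moves the subtree of $p$ to a new parent. We read two node values to obtain $c_p$, and add the resulting change to all values in the subtree. We obtain $I_p$ from the least and greatest $x$ with $(x,n_y)$ in the subtree. Euler tour trees support cutting, linking, reading a value, adding to a subtree, and taking a subtree minimum in $O(\log n)$ amortized time each [19]. So Statements 2 and 3 take $O(n\log n)$ time, including sorting.

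In Statement 4, each $H_z$ is obtained by merging sorted lists. By the proof of Proposition 2.3, the lists at any one depth have total length $O(n\log n)$. So this statement takes $O(n\log^2n)$ time. Every linear function that occurs has integer coefficients of size $O(M)$.

During the merges, label each piece with a leaf $x$ that attains it. If two collinear fragments are joined, either label remains valid by convexity. To recover a region, choose $\theta$ inside the piece. Follow the arrows for this $\theta$ from $(x,n_y)$, and do likewise in the mirror image for columns $x+1,\dots,n_x$. The resulting region is optimal at an interior point of the piece, so it has the listed values of $u$ and $v$. $\square$

Along the list, support is nonincreasing and confidence, where defined, is nondecreasing. Indeed, suppose that consecutive rules $(u,v)$ and $(u',v')$ meet at $\theta$, with $u>u'$. Then $v-v'=\theta(u-u')\ge0$, and their confidences are $\theta+G(\theta)/u$ and $\theta+G(\theta)/u'$, where $G(\theta)\ge0$.

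Binary search therefore finds, in $O(\log n)$ time, the optimal rule for a given $\theta$, or the best focused rule with a given minimum support or confidence. This does not conflict with the NP-completeness result of [17], which concerns all regions of the class.

**Proposition 3.2** *Let $\Phi$ be a convex function of two variables that can be evaluated in constant time. An anchored convex region maximizing $\Phi(u(R),v(R))$ can be found in $O(n\log^2n+n\log M)$ time.*

**Proof.** The maximum is attained at a vertex of the convex hull of the pairs $(u(R),v(R))$. The whole grid maximizes gain for $\theta\le0$, and the empty region does so for $\theta\ge1$. So every other vertex of the upper hull is a focused rule. The lower hull is found in the same way, with $u-v$ in place of $v$. Evaluate $\Phi$ at these $O(n\log n)$ pairs. $\square$

This covers the minimum-entropy split of [8], since the negative of that entropy is convex.

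## 4 A Matching Lower Bound

In this section we show that the logarithm in Proposition 2.3 is necessary. It is convenient to give pixel $p$ a gain $w(p)+t\,s(p)$, where $t$ is a real parameter and $s(p)\ge0$. We first check that such gains can be converted into a database.

**Proposition 4.1** *Fix a class of regions. Let $w$ and $s$ be integer functions with $|w|\le Q$ and $0\le s\le Q$. If $\max_R(w(R)+t\,s(R))$ has $\kappa\ge2$ pieces on the real line, then some database of $(nQ)^{O(1)}$ records on the same grid has at least $\kappa$ focused rules.*

**Proof.** Put $Y=nQ$. The breakpoints are fractions whose numerators and denominators are at most $Y$ in absolute value. So they lie in $[-Y,Y]$ and are at least $Y^{-2}$ apart. In the $i$th piece choose $t_i$, with $|t_i|\le2Y$, at distance at least $Y^{-2}/2$ from every breakpoint.

A region whose line differs from the line of this piece falls short at $t_i$ by at least $Y^{-2}/2$. This is because the difference of the two lines is nonzero, has integer coefficients, and is nonnegative on the piece.

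Let $D=5nY^3$, and set
$$u=2Q(Ds+1),\qquad v=u/2+w,\qquad \theta_i=\frac12-\frac{t_i}{2QD}.$$
Then $0\le v\le u$ and $0<\theta_i<1$. At $\theta_i$ a pixel has gain $w+t_is+t_i/D$. The last term changes the difference between two regions by at most $2nY/D<Y^{-2}/2$. Hence every region optimal at $\theta_i$ has the line of the $i$th piece. No region is optimal at two of the $\theta_i$, so they lie in different pieces of $G$. $\square$

The logarithm comes from the bit-reversal permutation. Let $k=2^d$. For $0\le i<k$, let $\rho(i)$ be the number obtained by reversing the $d$ binary digits of $i$. For integers $0\le x\le k$ and $j\ge0$, let $r(x,j)$ count the pairs of integers $(i,q)$ with
$$0\le i<x,\qquad q\ge0,\qquad qk+\rho(i)<j.$$
The next inequality is the known fact that the discrepancy of the Hammersley point set has only one sign [9].

**Proposition 4.2** *We have $r(x,j)\ge xj/k$, with equality whenever $k$ divides $xj$.*

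**Proof.** Both sides grow by $x$ when $j$ grows by $k$, so assume $j\le k$. We use induction on $d$, the case $d=0$ being immediate. Let $\rho'$ and $r'$ be the functions for $k/2$. Then $\rho(2i)=\rho'(i)$ and $\rho(2i+1)=k/2+\rho'(i)$.

If $j\le k/2$, then $r(x,j)=r'(\lceil x/2\rceil,j)\ge xj/k$. Otherwise put $\mu=2j/k-1\in(0,1]$. Then
$$r(x,j)=\lceil x/2\rceil+r'(\lfloor x/2\rfloor,j-k/2)\ge\lceil x/2\rceil+\mu\lfloor x/2\rfloor\ge\frac{(1+\mu)x}{2}=\frac{xj}{k}.$$

If $k$ divides $xj$, there is an $e\in\{0,\dots,d\}$ with $2^e\mid x$ and $2^{d-e}\mid j$. Divide $0,\dots,x-1$ into consecutive blocks of length $2^e$. The permutation $\rho$ maps each block onto a full residue class modulo $2^{d-e}$ in $\{0,\dots,k-1\}$. So each of the $x/2^e$ blocks contributes exactly $j/2^{d-e}$. $\square$

For $0\le i<k$ and $0\le x\le k$, define
$$a_i(t)=\Bigl(t+2-\frac{2i+1}{2k}\Bigr)+\sum_{q=0}^{k-1}3k\bigl(t-3(qk+\rho(i))-2\bigr)^+,$$
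$$b_i(t)=2+\sum_{q=0}^{k-1}3k\bigl(t-3(qk+\rho(i))-1\bigr)^+,$$
$$F_x(t)=\sum_{i<x}a_i(t)+\sum_{i\ge x}b_i(t).$$
The cases of equality in Proposition 4.2 will give many near-ties among the $F_x$. The terms $(2i+1)/(2k)$ add up to a quadratic, which separates these into distinct pieces. A similar perturbation turns incidences into convex position in [3].

**Proposition 4.3** *The function $\max_xF_x$ has at least $k^2(1+d/2)$ pieces on $[-1,3k^2]$.*

**Proof.** Let $t=3j+\sigma$, where $0\le j<k^2$ is an integer and $|\sigma|<1$. For an integer $j'$, the difference $(t-3j'-1)^+-(t-3j'-2)^+$ is 1 if $j'<j$ and 0 otherwise. Summing $a_i-b_i$ over $i<x$ therefore gives
$$F_x(t)=F_0(t)+\Bigl(x\sigma-\frac{x^2}{2k}\Bigr)-3\bigl(k\,r(x,j)-xj\bigr).\tag{3}$$
The numbers $qk+\rho(i)$ run through $0,\dots,k^2-1$, so $F_0$ has slope $3kj$ for these $t$.

Suppose that $0\le x_0<k$ and that $k$ divides $x_0j$. Take $\sigma=x_0/k$. The middle term of (3) becomes $(x_0^2-(x-x_0)^2)/(2k)$, which is largest only at $x=x_0$. By Proposition 4.2, the subtracted term is nonnegative and vanishes at $x_0$. So $x_0$ is the unique maximizer near this $t$, and there is a piece of slope $3kj+x_0$.

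Different pairs $(x_0,j)$ give different slopes. For each $x_0$ there are $k\gcd(x_0,k)$ suitable values of $j$. Finally,
$$\sum_{x_0=0}^{k-1}\gcd(x_0,k)=k+\sum_{e=0}^{d-1}2^e\,2^{d-e-1}=k(1+d/2).\qquad\square$$

**Proposition 4.4** *On a square grid of $n$ pixels, there is a database of $n^{O(1)}$ records for which anchored convex regions have $\Omega(n\log n)$ focused rules.*

**Proof.** We realize $\max_xF_x$, up to a constant, for $-1\le t\le3k^2$. Take a grid of $2k$ rows. Divide it into a *left part* of $2k$ columns, a *middle part* of $2k+1$ columns, and a *right part* of $2k$ columns.

Each $a_i$ and $b_i$ consists of a first term, which is positive for these $t$, and the positive parts of $k$ linear functions. For $1\le m\le k$, row $2m$ of the left part represents $a_{m-1}$, and row $2m$ of the right part represents $b_{k-m}$. Read outward from the middle, such a row contains:

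- $k-m$ pixels of gain 0;
- one pixel whose gain is the first term;
- $k$ pixels whose gains are the $k$ linear functions, including the factor $3k$, in order of $q$.

All other pixels of the two outer parts have gain 0. The positive gains in a row add up to the function that it represents.

Call the pixels from the middle out to the last positive pixel the *useful segment* of the row. It contains no negative pixel. Since $0\le\rho(i)<k$, the numbers of positive pixels in two even rows of the same part differ by at most one. Because of the initial zeros, the lengths of the useful segments in each part are therefore nonincreasing in $m$.

The middle part is a checkerboard. Number its columns $c=0,\dots,2k$, and let $K=30k^5$. The pixel in column $c$ and row $y$ has gain $K$ if $y\equiv c\pmod2$, and gain $-K$ otherwise. Write $h_c$ for the height of a region in middle column $c$. The middle part contributes $kK$ if $h_c\equiv c\pmod 2$ for all $c$, and at most $kK-K$ otherwise.

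We claim that the maximum gain is $kK+\max_xF_x(t)$.

To attain $kK+F_x$, take $h_c=2k-|c-(2k-2x)|$. These heights have the right parities, with $h_0=2x$ and $h_{2k}=2k-2x$. Add the useful segments of the even rows up to height $2x$ on the left, and up to height $2k-2x$ on the right. Give each odd row of an outer part the same length as the even row above it. The result is an anchored convex region of gain $kK+F_x$.

Conversely, $\sum_i(a_i+b_i)\le18k^5+k(3k^2+4)<K$, so an optimal region has $h_c\equiv c\pmod2$ for all $c$. Adjacent middle heights then differ. They rise strictly up to some column $c^*$ and fall strictly after it. Hence $h_0\le2k-c^*$ and $h_{2k}\le c^*$, which gives $h_0+h_{2k}\le2k$.

No left column is higher than $h_0$. Otherwise the heights would fall throughout the middle part, forcing $h_0=2k$, the full height of the grid. In the same way, no right column is higher than $h_{2k}$. With $x=h_0/2$, the outer parts therefore contribute at most $\sum_{i<x}a_i+\sum_{i\ge x}b_i=F_x$. This proves the claim.

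For an $N\times N$ grid with $N\ge7$, take the largest $k=2^d$ with $6k+1\le N$. Place the construction in the lower left corner, and give the other pixels gain 0. The maximum gain is unchanged, because an anchored convex region meets this corner in an anchored convex region.

Every pixel gain has nonnegative slope in $t$. After multiplication by $2k$, all coefficients are integers of size $O(k^6)$. Propositions 4.1 and 4.3 now give $k^2(1+d/2)=\Omega(n\log n)$ focused rules. $\square$

## 5 Focused Rules without an Anchor

In this section we show that no polynomial bound holds for convex regions. The reason is that a monotone path of pixels is convex, so parametric path problems appear as a special case.

Gajjar and Radhakrishnan [10] proved that planar parametric shortest paths can have $n^{\Omega(\log n)}$ pieces. We give a short proof of the form that we need, using the doubling construction of Carstensen [4] and of Mulmuley and Shah [14].

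For a binary string $e=e_1\dots e_L$, let $|e|$ be its number of ones. Given a *start* $z$, the *position* of bit $i$ is $z_i=z+e_1+\dots+e_{i-1}$. A *score* is a function
$$S(e;z,t)=\sum_i e_i(\alpha_i+\beta_it+\gamma_iz_i)$$
with rational coefficients.

**Proposition 5.1** *Let $b\ge1$ and $m,Z\ge0$ be integers, and let $L=(2^m-1)b$. There are a score $S$, a rational linear form $\lambda(e)=\sum_i\lambda_ie_i$, and a set $E$ of $(b+1)^m$ strings of length $L$, such that for every $e^*\in E$:*

*(a) $S(e^*;z,t)$ does not depend on $z$;*

*(b) for each integer $0\le z\le Z$, the string $e^*$ is the unique maximizer of $S(\,\cdot\,;z,\lambda(e^*))$.*

**Proof.** For $m=0$ take the empty string. To pass from $m$ to $m+1$, take $S$, $\lambda$ and $E$ for $m$, with $Z+L+b$ in place of $Z$. Write a string of length $2L+b$ as $(e,f,e')$, where $f$ has length $b$. Let $z_i$ and $z_i'$ be the positions of the bits of $e$ and $e'$ in the long string. For small rational $\varepsilon,\eta>0$, the new score is
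$$S(e;z,t)+S(e';z+|e|+|f|,t)+\eta\Bigl[\sum_{j=1}^bf_j\bigl(t-\varepsilon(j-\tfrac12)\bigr)+\sum_i\lambda_ie_iz_i-\sum_i\lambda_ie_i'z_i'\Bigr].$$

Let $t=\lambda(e^*)+\varepsilon l$, where $e^*\in E$ and $l\in\{0,\dots,b\}$. If $\varepsilon=\eta=0$, then (a) and (b) show that the maximizers are exactly the strings $(e^*,f,e^*)$. There are finitely many cases, so for small $\varepsilon$ and $\eta$ every maximizer still has this form.

On such strings the first two terms depend on neither $f$ nor $z$, by (a). Since $z_i'-z_i=|e^*|+|f|$, the bracket equals
$$\sum_{j=1}^bf_j\bigl(t-\lambda(e^*)-\varepsilon(j-\tfrac12)\bigr)-\lambda(e^*)|e^*|.$$
This does not depend on $z$. At the chosen $t$, it is maximized only by $f=1^l0^{b-l}$. Take these $(b+1)^{m+1}$ strings as the new set, and $\lambda(e)+\varepsilon|f|$ as the new linear form. $\square$

**Proposition 5.2** *On a square grid of $n$ pixels, the maximum over all databases of the number of focused rules is $n^{\Theta(\log n)}$, both for convex regions and for $x$-admissible regions.*

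**Proof.** Let the grid be $N\times N$. The upper bound is Gusfield's halving argument [13]. Describe a region column by column. The state of a column is its interval of pixels, or a mark that the region has not begun or has ended. For convex regions, the state also records whether the top boundary has begun to fall and whether the bottom boundary has begun to rise.

Regions then correspond to paths through $N+2$ layers of $W=O(N^2)$ states, and each step adds a linear gain. Let $P(\ell)$ be the largest number of pieces of the best gain between two states $\ell$ layers apart. Then $P(1)=1$. Maximizing over the middle state gives
$$P(\ell)\le W\bigl(P(\lfloor\ell/2\rfloor)+P(\lceil\ell/2\rceil)\bigr).$$
Hence $P(N+1)=n^{O(\log n)}$.

For the lower bound, apply Proposition 5.1 with $m=\lfloor\log_4N\rfloor$, $b=2^m$ and $Z=0$. Then $L<N$. A monotone path of pixels from $(1,1)$ to $(N,N)$ determines a string $e$ of length $L$, in which $e_i=1$ if step $i$ goes up. Every string arises in this way.

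For $1\le i\le L$ put
$$\varphi_i(z)=(\alpha_i+\beta_it)z+\gamma_iz(z-1)/2,$$
and put $\varphi_i=0$ for other $i$. The $i$th term of the score is $\varphi_i(z_i+e_i)-\varphi_i(z_i)$. Give pixel $(x,y)$ the gain $\varphi_i(y-1)-\varphi_{i+1}(y-1)$, where $i=x+y-2$. The gain of a monotone path is then $S(e;0,t)$.

Add $Ct-K$ to every pixel, with $C$ large enough to make all slopes nonnegative. Add a further $K'$ to pixels $(1,1)$ and $(N,N)$. Fix a bounded open interval of $t$ that contains $\lambda(e^*)$ for all $e^*\in E$. Choose $K$ large, and then $K'$ much larger. On this interval an optimal connected region contains both corners and, subject to that, has as few pixels as possible. So it is a monotone path, and it belongs to both classes.

All such paths have $2N-1$ pixels. The maximum gain is therefore $\max_eS(e;0,t)$ plus a linear function. By (b) it has at least $(b+1)^m\ge2^{m^2}=n^{\Omega(\log n)}$ pieces. Clear denominators and apply Proposition 4.1. $\square$

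This lower bound needs superpolynomially many records, since different focused rules have different values of $u(R)$. If instead $m$ is fixed and $N=(2^m-1)b+1$, the database can be kept to polynomial size. At each of the $m$ stages the coefficients have polynomially bounded numerators over a polynomially bounded common denominator. So $1/\varepsilon$ and $1/\eta$, and afterward $C$, $K$ and $K'$, can be taken to be integers polynomial in $b$. Thus, for every fixed $m$, there are databases of polynomial size on which convex regions have $\Omega(n^{m/2})$ focused rules.
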